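# Projecting Graph Partitioning Formulations: A Short Proof by a Cycle of Implications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papazaharias and Walteros proved that the linear relaxations of two formulations for graph partitioning with bounded cluster weights, one based on flow interdiction and one on paths, project onto the same polytope of rooted-tree inequalities. They also proved that both give the same bound as the triangular formulation. Their argument uses Farkas' lemma twice, analyzes the extreme rays of two cones, and applies complementary slackness to network flows. We obtain all three results from one cycle of four implications. Three are immediate, and the fourth needs only a shortest-path tree. The proof holds for every finite simple graph with nonnegative vertex weights; the equality of the bounds also assumes nonnegative edge costs. The tools are classical, and our contribution is the shorter argument.

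**Keywords:** graph partitioning, extended formulations, projection, shortest paths, spreading metrics.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a graph with vertex weights $w_i\ge 0$ and edge costs $c_e\ge 0$, and let $r$ be a constant. The graph partitioning problem considered here asks for a division of $V$ into clusters of weight at most $r$ that minimizes the cost of the edges joining different clusters. It arises, for example, in circuit design [5].

The integer programs for this problem use different auxiliary variables, so it is natural to compare them by projecting their linear relaxations onto the edge variables. This comparison is the central theoretical result of Papazaharias and Walteros [8]. The purpose of this paper is to give it a short proof.

### 1.1 Related Work

The classical model is the *triangular formulation* [4]. It has a variable $y_e$ indicating that edge $e$ is cut, and a variable $x_{ij}=x_{ji}$ indicating that two distinct vertices share a cluster. With the convention $x_{kk}=1$, its linear relaxation minimizes $\sum_e c_ey_e$ over the region $\mathscr P_{\rm TRI}$ given by

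$$
\begin{aligned}
\text{(TRI):}\qquad & x_{ij}=1-y_{ij}, && \{i,j\}\in E; && \text{(1a)}\\
& x_{ki}+x_{ij}-x_{kj}\le 1, && i,j,k\in V \text{ distinct}; && \text{(1b)}\\
& \textstyle\sum_{i\in V}w_ix_{ki}\le r, && k\in V; && \text{(1c)}\\
& \mathbf 0\le \mathbf x\le \mathbf 1,\quad \mathbf 0\le \mathbf y\le \mathbf 1. && && \text{(1d)}
\end{aligned}
$$

Nguyen et al. [7] showed that $O(|V||E|)$ of the constraints (1b) suffice to preserve its bound. Papazaharias and Walteros [8] studied a flow interdiction formulation (FLO) and a path-based formulation (PAT), and proved three statements about them. We follow the numbering of their preprint, which is the version we compare against.

- **Theorem 5.** The projection of FLO is described by rooted-tree inequalities, a weak form of the knapsack tree inequalities of Ferreira et al. [5]. The proof applies Farkas' lemma and classifies the extreme rays of a flow cone.
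- **Theorem 6.** PAT has the same projection. The proof applies Farkas' lemma again, classifies the extreme rays of a second cone, and reroutes families of paths until they form trees.
- **Proposition 4.** TRI and FLO have the same LP bound. The proof uses the reduction of [7], optimal bases of flow problems, and complementary slackness.

We know of no other published proof of these statements, but the ideas we use have close precedents. Even, Naor, Rao, and Schieber [3] relax the same problem by *spreading metrics*, requiring
$$\sum_{i\in S}w_i\operatorname{dist}_{\mathbf y}(k,i)\ge w(S)-r\qquad (k\in S\subseteq V).$$
As we recall it, their paper also passes from these constraints to constraints on rooted trees by means of shortest-path trees, and we credit that idea to them. Lee [6, Section 3.1] gives a compact relaxation for the unweighted vertex-deletion version, and observes that its connectivity variables may be set to $\max\{0,1-\operatorname{dist}\}$. We use the same choice. Values of this form also occur in the proof of Proposition 4 in [8], and extending edge values to all pairs by shortest paths is a standard device for triangle formulations.

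### 1.2 Our Contributions

We prove the three statements together by following a feasible point around the cycle

$$\text{TRI}\ \Longrightarrow\ \text{FLO}\ \Longrightarrow\ \text{PAT}\ \Longrightarrow\ \text{tree inequalities}\ \Longrightarrow\ \text{TRI},$$

where the last step may decrease $\mathbf y$. In this order, the first three steps only copy variables, add constraints, or take a minimum. Distances are needed in the last step alone, and that one construction supplies the converse direction for every formulation. We use no duality, extreme rays, or flow theory, and no cited result enters the proof.

Section 2 fixes notation and recalls shortest-path trees. Section 3 states the formulations and proves the equivalence, and Section 4 concludes.

## 2 Notation and Background

Throughout, $G=(V,E)$ is a finite simple graph, not necessarily connected, the weights $w_i$ are nonnegative reals, and $r\in\mathbb R$. We write $w(S)=\sum_{i\in S}w_i$. Paths are simple, and a single vertex counts as both a path and a tree. A tree $T$ in $G$ is a *tree cover* if $w(V(T))>r$. Its path between vertices $k$ and $i$ is denoted $T[k,i]$.

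Given $\mathbf y\in[0,1]^E$, the *length* of a path $P$ is $y(P)=\sum_{e\in E(P)}y_e$. Define the truncated distance
$$d(i,j)=\min\bigl(\{1\}\cup\{y(P): P\text{ is a path from $i$ to $j$}\}\bigr).$$
It is symmetric, takes values in $[0,1]$, and satisfies $d(i,i)=0$. Moreover,
$$d(i,j)\le y_{ij}\quad(\{i,j\}\in E),\qquad\qquad d(k,j)\le d(k,i)+d(i,j)\quad(i,j,k\in V).\tag{2}$$
The second inequality is trivial if its right side is at least $1$. Otherwise, concatenate two shortest paths and discard any cycles.

The following fact is classical [2]. We include a proof that allows edges of length zero.

**Lemma 1.** *For each $k\in V$, there is a tree $T$ in $G$ with vertex set $B=\{i: d(k,i)<1\}$ such that $y(T[k,i])=d(k,i)$ for all $i\in B$.*

*Proof.* For $i\in B$, choose a path from $k$ to $i$ of length $d(k,i)$ with the fewest edges, say $h(i)$. For $i\neq k$, let $p(i)$ be the vertex preceding $i$ on it. The subpath ending at $p(i)$ has length $d(k,i)-y_{p(i)i}$, which is at most $d(k,p(i))$ by (2), and hence equal to it. Thus $p(i)\in B$ and $h(p(i))<h(i)$. Iterating $p$ therefore leads from every vertex of $B$ to $k$, so the edges $\{p(i),i\}$ form a tree $T$ on $B$. Summing $y_{p(j)j}=d(k,j)-d(k,p(j))$ along $T[k,i]$ gives the claim. □

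## 3 Extended Formulations

### 3.1 Flow, Path, and Tree Constraints

The formulations below are those of [8], with the same objective as TRI. We write out the bounds obtained by relaxing the binary variables, which [8] leaves implicit in its definitions of the feasible regions.

The flow interdiction formulation has a variable $\alpha_{ki}$ for each *ordered* pair of distinct vertices. With the convention $\alpha_{kk}=1$, its region $\mathscr P_{\rm FLO}$ is given by

$$
\begin{aligned}
\text{(FLO):}\qquad & \alpha_{kj}\ge \alpha_{ki}-y_{ij}, && i,j,k\in V,\ \{i,j\}\in E,\ j\ne k; && \text{(3a)}\\
& \textstyle\sum_{i\in V}w_i\alpha_{ki}\le r, && k\in V; && \text{(3b)}\\
& \boldsymbol\alpha\ge \mathbf 0,\quad \mathbf 0\le \mathbf y\le \mathbf 1. && && \text{(3c)}
\end{aligned}
$$

The cases $i=k$ and $i\ne k$ of (3a) are constraints (12c) and (12d) of [8], respectively.

The path-based formulation uses the same variables as TRI. Its region $\mathscr P_{\rm PAT}$ is given by

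$$
\begin{aligned}
\text{(PAT):}\qquad & x_{ki}\ge 1-y(P), && k\neq i,\ P\text{ a path from $k$ to $i$}; && \text{(4a)}\\
& \textstyle\sum_{i\in V}w_ix_{ki}\le r, && k\in V; && \text{(4b)}\\
& \mathbf x\ge \mathbf 0,\quad \mathbf 0\le \mathbf y\le \mathbf 1. && && \text{(4c)}
\end{aligned}
$$

Finally, consider a tree $T$ with a root $k\in V(T)$. Send $w_i$ units from $k$ to each vertex $i$ along $T$, and let $f^k_e$ be the resulting flow on edge $e$. That is, $f^k_e$ is the total weight of the vertices $i$ for which $T[k,i]$ uses $e$. Let $\mathscr Q$ be the set of $\mathbf y\in[0,1]^E$ satisfying
$$\sum_{e\in E(T)}f^k_e\,y_e\ \ge\ w(V(T))-r\qquad\text{for every tree cover $T$ and every }k\in V(T).\tag{5}$$
This is the polytope of [8, Theorem 5].

Exchanging the order of summation gives $\sum_e f_e^ky_e=\sum_i w_i\,y(T[k,i])$. Also, the inequality in (5) holds automatically when $w(V(T))\le r$. Hence a vector $\mathbf y\in[0,1]^E$ lies in $\mathscr Q$ if and only if
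$$\sum_{i\in V(T)}w_i\bigl(1-y(T[k,i])\bigr)\le r\qquad\text{for every tree $T$ in $G$ and every }k\in V(T).\tag{6}$$

### 3.2 Projection onto the Edge Space

**Theorem 1.** *Let $G$ be a finite simple graph, $\mathbf w\ge\mathbf 0$, and $r\in\mathbb R$. For every $\mathbf y\in[0,1]^E$, the following are equivalent:*

*(a) there is $(\mathbf x,\mathbf y')\in\mathscr P_{\rm TRI}$ with $\mathbf y'\le\mathbf y$;*

*(b) $\mathbf y\in\operatorname{proj}_{\mathbf y}(\mathscr P_{\rm FLO})$;*

*(c) $\mathbf y\in\operatorname{proj}_{\mathbf y}(\mathscr P_{\rm PAT})$;*

*(d) $\mathbf y\in\mathscr Q$.*

*Proof.* **(a) ⇒ (b).** Set $\alpha_{ki}=x_{ki}$. Then (3b) and (3c) hold. For an edge $\{i,j\}$ with $j\neq k$, constraints (1b) and (1a) give
$$x_{kj}\ \ge\ x_{ki}+x_{ij}-1\ =\ x_{ki}-y'_{ij}\ \ge\ x_{ki}-y_{ij},$$
where the first inequality is an identity if $i=k$. This is (3a).

**(b) ⇒ (c).** Adding (3a) along a path $P$ from $k$ to $i$, which never returns to $k$, gives
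$$\alpha_{ki}\ge 1-y(P).\tag{7}$$
The reversed path gives the same bound on $\alpha_{ik}$. Hence $x_{ki}=\min\{\alpha_{ki},\alpha_{ik}\}$ is symmetric, nonnegative, and satisfies (4a). Since $x_{ki}\le\alpha_{ki}$, (4b) follows from (3b).

**(c) ⇒ (d).** For any tree $T$ and any $k\in V(T)$, constraints (4a)–(4c) give
$$\sum_{i\in V(T)}w_i\bigl(1-y(T[k,i])\bigr)\ \le\ \sum_{i\in V(T)}w_ix_{ki}\ \le\ r,$$
which is (6).

**(d) ⇒ (a).** Set $x_{ij}=1-d(i,j)$ for all pairs, and $y'_{ij}=d(i,j)$ for all edges. Then (1a) and (1d) hold, and (2) gives $\mathbf y'\le\mathbf y$ and (1b). For $k\in V$, take the tree $T$ of Lemma 1. Since $x_{ki}=0$ for $i\notin V(T)$, inequality (6) gives
$$\sum_{i\in V}w_ix_{ki}\ =\ \sum_{i\in V(T)}w_i\bigl(1-y(T[k,i])\bigr)\ \le\ r,$$
which is (1c). □

The first step is the observation of [8] that FLO relaxes TRI, and the third is the combination of path constraints that [8] associates with a tree. The fourth step replaces the duality arguments used there for the converse directions.

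### 3.3 Comparing the Relaxations

Let $z^*_{\rm TRI}$, $z^*_{\rm FLO}$, and $z^*_{\rm PAT}$ be the optimal values of the three relaxations, with value $+\infty$ for an empty region. The next statement contains Proposition 4 and Theorems 5 and 6 of [8], which assume positive integer weights and costs.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\operatorname{proj}_{\mathbf y}(\mathscr P_{\rm FLO})=\operatorname{proj}_{\mathbf y}(\mathscr P_{\rm PAT})=\mathscr Q.$$
*If also $\mathbf c\ge\mathbf 0$, then $z^*_{\rm TRI}=z^*_{\rm FLO}=z^*_{\rm PAT}$.*

*Proof.* The first claim is the equivalence of (b), (c), and (d). By the equivalence of (a) and (d), the projection of $\mathscr P_{\rm TRI}$ lies in $\mathscr Q$, and every $\mathbf y\in\mathscr Q$ satisfies $\mathbf y\ge\mathbf y'$ for some $\mathbf y'$ in that projection. A nonnegative cost vector therefore has the same minimum over both sets. □

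The decrease of $\mathbf y$ in (a) cannot be avoided, because the projection of TRI may be smaller than $\mathscr Q$. The same proof shows that the two differ only by the well-known cycle inequalities [1].

**Corollary 2.** *Under the assumptions of Theorem 1, $\operatorname{proj}_{\mathbf y}(\mathscr P_{\rm TRI})$ consists of the vectors $\mathbf y\in\mathscr Q$ satisfying*
$$y_e\le\sum_{g\in E(C)\setminus\{e\}}y_g\qquad\text{for every cycle $C$ of $G$ and every }e\in E(C).\tag{8}$$

*Proof.* If $(\mathbf x,\mathbf y)\in\mathscr P_{\rm TRI}$, then $\mathbf y\in\mathscr Q$, and (7) holds with $\boldsymbol\alpha=\mathbf x$. Applying it to the path $C-e$ and using $x_e=1-y_e$ gives (8). Conversely, (8) implies $d(i,j)=y_{ij}$ on every edge, so the step (d) ⇒ (a) returns $\mathbf y'=\mathbf y$. □

For example, let $G$ be a triangle with unit weights and $r=3$. The vector $(1,0,0)$ lies in $\mathscr Q$ but violates (8). With $\mathbf c=(-1,1,1)$ we get $z^*_{\rm FLO}=-1$ and $z^*_{\rm TRI}=0$, so the sign condition on $\mathbf c$ in Corollary 1 cannot be dropped.

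## 4 Conclusions

For nonnegative vertex weights, FLO, PAT, and the tree inequalities all impose the same requirement on $\mathbf y\in[0,1]^E$, namely
$$\sum_{i\in V}w_i\bigl(1-d(k,i)\bigr)\le r\qquad\text{for every }k\in V.$$
TRI imposes it too, and further requires each $y_{ij}$ to equal $d(i,j)$, which does not affect the bound when costs are nonnegative. Trees appear in the projection because the shortest paths from a single vertex can be chosen to form one.

## References

[1] S. Chopra and M. R. Rao. The partition problem. *Mathematical Programming*, 59:87–115, 1993.

[2] E. W. Dijkstra. A note on two problems in connexion with graphs. *Numerische Mathematik*, 1:269–271, 1959.

[3] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 28(6):2187–2214, 1999.

[4] U. Faigle, R. Schrader, and R. Suletzki. A cutting plane algorithm for optimal graph partitioning. *Methods of Operations Research*, 57:109–116, 1987.

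[5] C. E. Ferreira, A. Martin, C. C. de Souza, R. Weismantel, and L. A. Wolsey. Formulations and valid inequalities for the node capacitated graph partitioning problem. *Mathematical Programming*, 74(3):247–266, 1996.

[6] E. Lee. Partitioning a graph into small pieces with applications to path transversal. arXiv:1607.05122, 2016.

[7] D. P. Nguyen, M. Minoux, V. H. Nguyen, T. H. Nguyen, and R. Sirdey. Improved compact formulations for a wide class of graph partitioning problems in sparse graphs. *Discrete Optimization*, 25:175–188, 2017.

[8] D. V. Papazaharias and J. L. Walteros. Solving graph partitioning on sparse graphs: cuts, projections, and extended formulations. *Mathematical Programming Computation*, 15(1):103–151, 2023. Preprint: Optimization Online, 2021/08/8535.
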